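\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{url}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\F}{\mathcal{F}}

\title[A short proof of the submodularity criterion for a ratio]{Fractional 0--1 programming and mediants:\\ a short proof of the submodularity criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This note gives a short proof of the theorem of Han, G\'omez and Prokopyev that determines when a ratio of linear functions of binary variables is submodular. Submodularity has the form $P\le Q$ and their criterion has the form $Q\le R$, where each of $P$, $Q$ and $R$ is a sum of two fractions. The identity $(u+v)(u+w)=u(u+v+w)+vw$ shows that $Q$ is a weighted average of $P$ and $R$, which proves both directions at once.
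\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A \emph{fractional} 0--1 program with multiple ratios has the form
\begin{equation}\label{eq:program}
\max_{x\in\F}\;\sum_{k\in M}\frac{\sum_{i\in N}a_{ki}x_i}{b_{k0}+\sum_{i\in N}b_{ki}x_i},
\end{equation}
where $M=\{1,\dots,m\}$ indexes the ratios, $N=\{1,\dots,n\}$ indexes the variables, and $\F\subseteq\{0,1\}^n$ is the feasible region. We work in the setting of Han, G\'omez and Prokopyev~\cite{HGP}:

\smallskip
\textbf{A1:} Every denominator in \eqref{eq:program} is positive on $\F$.

\textbf{A2:} For $k\in M$ and $i\in N$, the numbers $a_{ki}$ and $b_{k0}$ are nonnegative and $b_{ki}$ is positive.
\smallskip

\noindent A third assumption, which concerns $\F$, is stated in Section~\ref{sec:prelim}.

Problem \eqref{eq:program} models assortment optimization under mixed logit demand~\cite{RSTT} and facility location with a market share objective~\cite{TAS}; Borrero et al.~\cite{BGP} survey further applications. The problem is $\mathcal{NP}$-hard~\cite{RSTT}. However, when its objective is nondecreasing and submodular and $\F$ is given by a cardinality bound, the greedy algorithm attains at least a $(1-e^{-1})$ fraction of the optimal value~\cite{NWF}. Since sums of submodular functions are submodular, it is useful to know which single ratios have this property.

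Han et al.~\cite[Theorem~1]{HGP} answer this question with a necessary and sufficient condition. In related work, Atamt\"urk and Narayanan~\cite{AN} use a sufficient condition of the same authors to split a ratio into a submodular and a supermodular part, and derive cutting planes from the split. Udwani~\cite{Udwani} establishes a weaker property, the existence of a submodular order, for the best multinomial logit revenue attainable from a given set of products. For the characterization itself, the only earlier proof known to us is the one in~\cite{HGP}. It clears denominators, expands, cancels and refactors, passing through fourteen equivalent inequalities, the longest of which has eleven terms of degree four.

\smallskip
\textbf{Contributions and outline.} The theorem belongs to Han et al., and our contribution is a simpler proof. Section~\ref{sec:prelim} sets up the notation. In Section~\ref{sec:main}, we obtain the theorem in full by comparing coefficients in the identity $(u+v)(u+w)=u(u+v+w)+vw$, without using any outside result. We then relate the argument to earlier ideas and apply it to homogeneous ratios. Section~\ref{sec:conclusion} contains closing remarks.

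\section{Preliminaries}\label{sec:prelim}

\textbf{Notation and the feasible region.} We fix one ratio, omit the index $k$, and identify each binary vector with its support. The ratio becomes the set function
\[
h(S):=\frac{A_S}{B_S},\qquad\text{where}\quad A_S:=\sum_{i\in S}a_i\quad\text{and}\quad B_S:=b_0+\sum_{i\in S}b_i .
\]
As in~\cite{HGP}, the feasible region is downward closed:

\smallskip
\textbf{A3:} Every subset of a member of $\F$ belongs to $\F$.
\smallskip

\noindent We call a triple $(S,i,j)$ \emph{admissible} if $i$ and $j$ are distinct elements of $N\setminus S$ and $S\cup\{i,j\}\in\F$.

\smallskip
\textbf{Submodularity.} A set function $f$ is \emph{submodular over $\F$} if the gain $f(T\cup\{i\})-f(T)$ is at most $f(S\cup\{i\})-f(S)$ whenever $S\subseteq T\subseteq N\setminus\{i\}$ and $T\cup\{i\}\in\F$. We use the standard local form of this definition~\cite{NWF}, which is also the starting point in~\cite{HGP}:
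\begin{equation}\label{eq:local}
f(S)+f(S\cup\{i,j\})\le f(S\cup\{i\})+f(S\cup\{j\})\quad\text{for all admissible }(S,i,j).
\end{equation}
Indeed, \eqref{eq:local} is the case $T=S\cup\{j\}$ of the definition. Conversely, enlarge $S$ to $T$ one element at a time. By \textbf{A3}, inequality \eqref{eq:local} applies at each step, so the gain from $i$ never increases.

\section{Submodularity of a single ratio via mediants}\label{sec:main}

\subsection{The characterization and its proof}
We add fractions by multiplying linear polynomials in an indeterminate $t$. For $\beta,\delta>0$,
\begin{equation}\label{eq:product}
(\beta+\alpha t)(\delta+\gamma t)=\beta\delta+\beta\delta\Big(\frac{\alpha}{\beta}+\frac{\gamma}{\delta}\Big)t+\alpha\gamma t^2.
\end{equation}
Thus the coefficient of $t$ is the constant term times the sum of the two fractions.

\begin{theorem}[Han, G\'omez and Prokopyev~\cite{HGP}]\label{thm:main}
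Let $b_0>0$. Then $h$ is submodular over $\F$ if and only if every admissible triple $(S,i,j)$ satisfies
\begin{equation}\label{eq:criterion}
h(S\cup\{i\})+h(S\cup\{j\})\le\frac{a_i}{b_i}+\frac{a_j}{b_j}.
\end{equation}
\end{theorem}

\begin{proof}
Fix an admissible triple and put
\[
P:=h(S)+h(S\cup\{i,j\}),\qquad Q:=h(S\cup\{i\})+h(S\cup\{j\}),\qquad R:=\frac{a_i}{b_i}+\frac{a_j}{b_j}.
\]
By \eqref{eq:local}, it suffices to show that $P\le Q$ if and only if $Q\le R$. Substitute $u=B_S+A_St$, $v=b_i+a_it$ and $w=b_j+a_jt$ into
\begin{equation}\label{eq:identity}
(u+v)(u+w)=u(u+v+w)+vw.
\end{equation}
The products on the right have constant terms $\lambda:=B_S(B_S+b_i+b_j)>0$ and $\mu:=b_ib_j>0$, so the product on the left has constant term $\lambda+\mu$. By \eqref{eq:product}, comparing the coefficients of $t$ gives
\begin{equation}\label{eq:average}
(\lambda+\mu)\,Q=\lambda P+\mu R.
\end{equation}
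Hence $\lambda(Q-P)=\mu(R-Q)$, and so $Q-P$ and $R-Q$ have the same sign.
\end{proof}

The derivation of \eqref{eq:average} uses only that $B_S$, $b_i$ and $b_j$ are positive. Therefore, the numerator may have a constant term and coefficients of either sign. Also, reversing the inequality in \eqref{eq:criterion} characterizes supermodularity.

\begin{example}
Take the data $(a_1,a_2,a_3)=(3,2,1)$ and $(b_0,b_1,b_2,b_3)=(2,1,1,1)$ of \cite[Example~1]{HGP}, with $S=\{1\}$, $i=2$ and $j=3$. Before any fraction is reduced,
\[
P=\frac33+\frac65=\frac{33}{15},\qquad R=\frac21+\frac11=\frac31,\qquad Q=\frac54+\frac44=\frac{36}{16}=\frac{33+3}{15+1}.
\]
This is \eqref{eq:average} with $\lambda=15$ and $\mu=1$.\qed
\end{example}

\subsection{On mediants and related ideas}
The \emph{mediant} of two fractions $\alpha/\beta$ and $\gamma/\delta$ with $\beta,\delta>0$ is $(\alpha+\gamma)/(\beta+\delta)$. It is a classical fact that the mediant is their average with weights $\beta$ and $\delta$. In their study of monotonicity, Han et al.\ use this fact to place $h(S\cup\{i\})$ between $h(S)$ and $a_i/b_i$; see the proof of \cite[Proposition~2]{HGP}. The observation behind our proof is that the same relation holds among the \emph{sums}: written over the products of their denominators, $P$ and $R$ have mediant $Q$. Formula \eqref{eq:product}, which makes this visible, is the usual product rule for logarithmic derivatives at $t=0$.

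Equation \eqref{eq:average} also has a classical geometric counterpart, which the proof does not need. Put masses $B_S$, $b_i$, $b_j$ at the vertices $U$, $V$, $W$ of a triangle in space, at heights $h(S)$, $a_i/b_i$, $a_j/b_j$. Let $X$, $Y$, $Z$ be the centers of mass of $\{U,V\}$, $\{U,W\}$, $\{U,V,W\}$. Then $P/2$, $Q/2$, $R/2$ are the heights of the midpoints of $UZ$, $XY$, $VW$. These segments are the three diagonals of a complete quadrilateral, and the Newton--Gauss theorem states that their midpoints are collinear; see, e.g.,~\cite{Bogomolny}.

\subsection{On homogeneous ratios}
Now let $b_0=0$. In this subsection, \textbf{A1} is required only for nonempty sets, and $h(\emptyset)$ may be given any value. By \cite[Proposition~3]{HGP}, submodularity fails if $a_i/b_i$ takes three distinct values on some feasible set. Equation \eqref{eq:average} remains valid for nonempty $S$, and it yields a slightly stronger statement with no further calculation.

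\begin{proposition}
Let $b_0=0$. If $a_i/b_i$ is not constant on some $T\in\F$ with $|T|\ge3$, then $h$ is not submodular over $\F$.
\end{proposition}

\begin{proof}
Choose $\ell\in T$ with $a_\ell/b_\ell$ largest, $i\in T$ with $a_i/b_i$ smallest, and any third element $j\in T$. Let $S=\{\ell\}$. Since a mediant is an average with positive weights, $h(\{\ell,i\})>a_i/b_i$ and $h(\{\ell,j\})\ge a_j/b_j$. Thus $Q>R$, and \eqref{eq:average} gives $P>Q$, which violates \eqref{eq:local}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The submodular inequality for a single ratio and the criterion of Han, G\'omez and Prokopyev have one side in common, and that side is a weighted average of their other two sides. This fact follows from \eqref{eq:identity} and proves necessity and sufficiency together, over any downward closed feasible region. It also shows that the slacks of the two inequalities differ exactly by the factor $b_ib_j/\big(B_S(B_S+b_i+b_j)\big)$.

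\end{document}
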